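# A Counting Proof of the Logarithmic Lower Bound for Estimating Defectives by Nonadaptive Group Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group test tells whether a chosen pool, out of $n$ elements, contains a defective. Damaschke and Sheikh Muhammad proved that estimating the number of defectives takes $\Omega(\ln n/\ln c)$ nonadaptive tests. Here the expected ratio $c$ of estimate to true number and the probability $\epsilon<1$ of an underestimate are fixed, and pools are formed by independent random choices. We prove this theorem in a few lines, with explicit constants. Once all randomness is fixed, every test changes its answer at most once as the number of defectives grows. Hence $L$ tests yield at most $L+1$ different estimates, and these must serve logarithmically many orders of magnitude. The same count proves the known extension to arbitrary pools and threshold tests.

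**Keywords:** group testing, nonadaptive strategy, competitive ratio, randomization, monotonicity, lower bound

## 1 Introduction

Among $n$ elements, an unknown number $d\ge 1$ are *defective*. A *group test*, or *query*, names a subset called a *pool*. It is answered by 1 if some defective lies in the pool, and by 0 if none does. A *nonadaptive* strategy chooses all its pools, possibly at random, before it sees any answer. We are interested in strategies that estimate $d$ up to a constant factor, with a constant failure probability. For this task $O(\log n)$ queries suffice [2, 6]. (We write $\log$ for the binary logarithm.)

Damaschke and Sheikh Muhammad [7, Theorem 10] gave a matching lower bound for pools whose elements are drawn independently. They solve a decision problem with two hypotheses, bound the influence of one query on the optimal error tradeoff, and integrate this influence over all magnitudes of $d$.

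For arbitrary pools, an $\Omega(\log n/\log\log n)$ bound was shown in [2, 8] and improved in [3]. The tight bound is due to Bshouty and Harcos [5] and, independently, to Cheung, Hatami and Ostuni. Their joint paper [4] has the simplest earlier proof known to us. It couples two random defective sets, whose sizes are even and odd powers of a common base. It then bounds the total variation distance of the test results, by splitting the sizes into three ranges for every pool and summing hypergeometric tail estimates.

The proofs in [4, 5, 7] all quantify how little a pool reveals when its size does not fit $d$. Our observation is that no such estimate is needed. It was noted in [7] that the usual counting of outcomes gives only $\Omega(\log\log n)$, as $L$ queries have $2^L$ possible answer strings. However, along an increasing chain of instances only $L+1$ of these strings can occur. With this change, counting gives the right bound. The only other tools are linearity of expectation and Markov's inequality, and pool sizes play no role.

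The ingredients have precedents. Geometrically spaced defective numbers are used in [4, 5], and nested pairs of defective sets in [5]. Our use of Markov's inequality corresponds to Lemma 9 of [7]. Generating random bits of different biases from one uniform variable is the standard monotone coupling. The fact that $L$ monotone answers change at most $L$ times underlies the mind-change technique for parallel oracle queries, see Beigel [1]. We are not aware of an earlier use of this count for estimating defectives.

Section 2 states the problem, and Section 3 contains the entire proof. The next two sections are supplements: Section 4 treats arbitrary pools, and Section 5 explains how the hidden constant behaves when $c$ tends to 1. Section 6 concludes the paper.

## 2 Preliminaries

If each element stays out of a pool independently with probability $q$, then the answer is 0 with probability $q^d$. This leads to the following problem from [7], where a real number $x$ takes the place of $d$.

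**Problem 1:** The parameters are positive integers $n$ and $L$, an error probability $0<\epsilon<1$, and a competitive ratio $c>1$. A *target* $x\in[1,n]$ is hidden. The searcher chooses queries $q_1,\dots,q_L\in(0,1)$ and receives a string $s=s_1\dots s_L$ of independent bits, where $s_k=0$ with probability $q_k^x$. She then outputs an estimate $x'\ge0$. For every target $x$ it is required that
$$\mathbf{Pr}[x'<x]\le\epsilon\qquad\text{and}\qquad\mathbf{E}[x'/x]\le c.$$

Both the queries and the output may be randomized. We collect all random choices of the searcher in a seed $\omega$. Thus $\omega$ determines the queries, and $\omega$ and $s$ together determine the output.

## 3 The Logarithmic Lower Bound

**Lemma 1** *Let $r>1$. Suppose that a strategy asks $L$ queries as in Problem 1 and achieves $\mathbf{Pr}[x\le x'<rx]\ge p$ for every target $x\in[1,n]$. Then $L+1\ge p\ln n/\ln r$.*

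**Proof.** We run the strategy on all targets at once, with the same seed $\omega$. Draw $U_1,\dots,U_L$ uniformly from $[0,1]$, independently of each other and of $\omega$. For target $x$, answer the $k$th query by 0 if $U_k\le q_k^x$, and by 1 otherwise. For each single target, the answers then have exactly the distribution prescribed in Problem 1.

Fix $\omega$ and all $U_k$. Since $q_k^x$ decreases as $x$ grows, each answer changes at most once, from 0 to 1. Hence at most $L+1$ different strings occur, and therefore at most $L+1$ different outputs.

Now consider the $m=\lfloor\ln n/\ln r\rfloor+1$ targets $1,r,\dots,r^{m-1}$. Call such a target $x$ *served* if its output lies in $[x,rx)$. These intervals are disjoint, so at most $L+1$ targets are served, whatever $\omega$ and the $U_k$ are. But each target is served with probability at least $p$, so the expected number of served targets is at least $pm$. Thus $L+1\ge pm$. $\diamond$

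This yields Theorem 10 of [7] in explicit form.

**Theorem 2** *Every strategy for Problem 1 satisfies*
$$L+1\ \ge\ \frac{1-\epsilon}{2}\cdot\frac{\ln n}{\ln\bigl(2c/(1-\epsilon)\bigr)}.$$
*In particular, for fixed $\epsilon$ and $c$ it needs $\Omega(\ln n/\ln c)$ queries.*

**Proof.** Let $p=(1-\epsilon)/2$ and $r=c/p$. Markov's inequality gives $\mathbf{Pr}[x'\ge rx]\le c/r=p$. Hence $\mathbf{Pr}[x\le x'<rx]\ge1-\epsilon-p=p$, and Lemma 1 applies. $\diamond$

For all $c\ge2$ the denominator $\ln(2c/(1-\epsilon))$ is at most $\log(4/(1-\epsilon))\cdot\ln c$, so the factor in front of $\ln n/\ln c$ depends on $\epsilon$ only. The same holds if 2 is replaced with any other constant above 1. In Section 5 we show that no proof can keep this factor uniform as $c\to1$.

## 4 Arbitrary Pools and Monotone Tests

For actual sets of defectives we do not even need the variables $U_k$. A *monotone test* is a Boolean function of the defective set that never drops from 1 to 0 when defectives are added. A group test on any pool is monotone. So is a *threshold test*, which asks whether a pool contains at least a given number of defectives.

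**Theorem 3** *Let $r\ge2$ and $1\le a\le b\le n$ be integers. Suppose that a randomized nonadaptive strategy uses $L$ monotone tests, and that its output $d'$ satisfies $\mathbf{Pr}[d\le d'<rd]\ge p$ for every defective set of size $d\in[a,b]$. Then $L+1\ge p\ln(b/a)/\ln r$.*

**Proof.** Let $m=\lfloor\ln(b/a)/\ln r\rfloor+1$, and consider the nested defective sets $\{1,\dots,ar^i\}$ for $0\le i<m$. For a fixed seed, each test changes its answer at most once along this chain, so there are at most $L+1$ different outputs. The intervals $[ar^i,ar^{i+1})$ are disjoint, hence the strategy succeeds on at most $L+1$ of the sets. Averaging over the seed gives $pm\le L+1$. $\diamond$

The strategies in [4] must achieve $d\le d'\le\alpha d$ with probability $2/3$. Their lower bound follows with $r=\lfloor\alpha\rfloor+1$ and $p=2/3$.

The problem called BDNNGT in [7] allows arbitrary pools and demands $\mathbf{Pr}[d'<d]\le\epsilon$ and $\mathbf{E}[d'/d\mid d'\ge d]\le c$. By Markov's inequality, Theorem 3 applies to it with $a=1$, $b=n$, $r=\lceil2c\rceil$ and $p=(1-\epsilon)/2$.

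## 5 Competitive Ratios Close to 1

The theorem of [7] is stated for fixed $c$. One may still ask whether its constant can be chosen uniformly for all $c>1$. The answer is yes if the ratio is measured as in BDNNGT, that is, only on the runs that do not underestimate.

**Corollary 4** *If the requirement $\mathbf{E}[x'/x]\le c$ in Problem 1 is replaced with $\mathbf{E}[x'/x\mid x'\ge x]\le c$, then $L+1\ge\frac{1-\epsilon}{4}\cdot\frac{\ln n}{\ln c}$ for every $c>1$.*

**Proof.** Conditional on $x'\ge x$, the variable $\ln(x'/x)$ is nonnegative, and its mean is at most $\ln c$ by concavity. By Markov's inequality it is below $2\ln c$ with conditional probability at least $1/2$. Apply Lemma 1 with $r=c^2$ and $p=(1-\epsilon)/2$. $\diamond$

For Problem 1 as it stands the answer is no, because deliberate underestimates can pay for overestimates. We include a proof only to confirm that Theorem 2 omits no valid uniform version of the $\Omega(\ln n/\ln c)$ bound.

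**Proposition 5** *For every $\epsilon\in(0,1)$ there is an integer $K$ such that, for all sufficiently large $n$, some strategy with $3K\lceil\log n\rceil$ queries solves Problem 1 for all $c>1$ simultaneously.*

**Proof.** Let $h=\lceil\log n\rceil$ and $y=\log x\in[0,h]$, and assume $n\ge3Kh$. Ask the queries $q_j=\exp(-2^{j/K})$ for the integers $-2hK<j\le hK$. Query $j$ is answered by 1 with probability $p_j=1-\exp(-2^{y+j/K})$, a notation that we use for all integers $j$. Let $N$ be the number of answers 1, let $\mu(y)$ be its mean, and let $Z=N-\mu(y)$.

The function $\mu$ is increasing, and for $y\in[0,h]$ we have
$$\mu(y+1/K)-\mu(y)=p_{hK+1}-p_{-2hK+1}\in[1-3/n,\,1].$$
Adding up these steps gives $|\mu(y)-\mu(0)-Ky|\le2$. Since $p_j(1-p_j)=p_{j+K}-p_j$, the variance of $Z$ telescopes and is at most $K$. Applying $e^z\le1+z+z^2$ (valid for $|z|\le1$) to each centered answer bit, we also get $\mathbf{E}[2^{Z/K}]\le\exp(K(\ln2/K)^2)\le2^{1/K}$.

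Put $t=\sqrt{2K/\epsilon}$ and $\hat x=2^{(N-\mu(0)+t+2)/K}$. Then
$$2^{(Z+t)/K}\le\hat x/x\le2^{(Z+t+4)/K}.$$
Chebyshev's inequality yields $\mathbf{Pr}[\hat x<x]\le K/t^2=\epsilon/2$. Moreover, $\mathbf{E}[\hat x/x]\le2^{(t+5)/K}$, which is at most $1/(1-\epsilon/2)$ if $K$ is large enough in terms of $\epsilon$. Using an independent coin, output $x'=0$ with probability $\epsilon/2$, and $x'=\hat x$ otherwise. Then $\mathbf{Pr}[x'<x]\le\epsilon$ and $\mathbf{E}[x'/x]\le1$. $\diamond$

## 6 Conclusions and Open Questions

The logarithmic lower bound rests on two properties only: the tests are fixed in advance, and their answers are monotone. The way the pools are constructed is irrelevant.

Like the proof in [7], our argument gives a constant that stays bounded as $\epsilon\to0$. It does not determine the optimal tradeoff between $\epsilon$, $c$ and $L/\log n$. It would be interesting to know whether a refinement of the count can decide the conjecture of [7] that equally spaced queries on the logarithmic axis attain this optimum.
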